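# Householder conjugate gradient methods without an angle test, with application to hypergraph partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Householder conjugate gradient method of Zhang, Chang, Ge and Sheng minimizes a function on the unit sphere, and its convergence proof rests on an angle test that restarts the iteration. In this paper, we ask whether the test can be deleted. We show that the angle between the iterate and the search direction is almost monotone, and apply this to a class of nonnegative parameters containing the truncated Hager–Zhang parameter. For this class and every $C^2$ objective, Wolfe steps with $\alpha_c\|\mathbf p_c\|\le1$, which always exist, give a gradient of norm below $\epsilon$ in $O(\epsilon^{-3})$ iterations. For real analytic objectives, arbitrary Wolfe steps give $\liminf\|\mathbf g_c\|=0$. For $C^\infty$ objectives and the Hager–Zhang parameter, a nondecreasing bound $\alpha_c\|\mathbf p_c\|\le\Lambda_c$ with $\Lambda_c\ge2$ guarantees this conclusion if and only if $\sum1/\Lambda_c=\infty$. Finally, for Armijo constants below one, we determine which of the seven modified formulae of Zhang et al. converge for all Wolfe steps on all compact Laplacian tensors.

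**Keywords** Householder transform · Conjugate gradient · Wolfe conditions · Tensor eigenvalue · Hypergraph partitioning

## 1 Introduction

Spectral partitioning of a hypergraph leads to optimization on a sphere. Chen et al. [3] defined the compact Laplacian tensor of an even-uniform hypergraph and obtained a Fiedler vector from its smallest Z-eigenpair. Zhang et al. [19] proposed a family of conjugate gradient (CG) methods for this problem, in which a Householder transform keeps the iterates feasible. Their algorithm replaces the direction $\mathbf p_c$ by $-\mathbf g_c$ whenever $\|\mathbf p_c\|/\|\mathbf g_c\|$ exceeds a fixed number. We call this the angle test. With it, the convergence proof applies to any sufficient descent direction, whatever its origin.

In Euclidean space, good CG formulae need no such test. Powell [12] showed that the Polak–Ribière–Polyak (PRP) method can cycle. Gilbert and Nocedal [7] proved that it converges under the Wolfe and sufficient descent conditions once negative parameters are replaced by zero. Hager and Zhang [8] gave a formula with automatic sufficient descent. Yu et al. [18] modified other classical formulae in the same way; see the survey [11]. Li et al. [10] proved convergence of the modified PRP formula under a modified strong Wolfe search and an Armijo-type search.

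Less is known on manifolds, where the old direction is usually transported to the new tangent space. Sato and Iwai [17] treated the Fletcher–Reeves (FR) method. Sato [16] covered parameters of PRP type after cutting them off by parameters of FR type. Sakai and Iiduka [14] established sufficient descent for a Riemannian Hager–Zhang method. Sakai et al. [15] proved its convergence for strongly convex objectives, but a sphere carries no such function. We know of no published counterpart of the Gilbert–Nocedal theorem on the sphere.

The method of [19] does not transport the old direction, a feature it shares with early eigenvalue solvers [2]. Its directions therefore acquire a normal component. In this paper, we ask whether the angle test can be deleted, and we find that this component can do the work of the test. Each Householder step brings the iterate closer to the point $\mathbf p_c/\|\mathbf p_c\|$. The next direction can restore the lost angle only at the cost of a decrease in the objective.

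For Armijo constants below one, the answer for the seven modified formulae of [19] is as follows. Here "yes" means that $\liminf\|\mathbf g_c\|=0$ for every starting point and all Wolfe steps.

| Formula | All compact Laplacian tensors | All analytic objectives | All $C^\infty$ objectives |
|---|---|---|---|
| HZ, MLS, MDYHS | yes | yes | no |
| MCD with $b=1$ | yes | yes | yes |
| MFR, MDY, MPRP, MCD with $b\ne1$ | no | no | no |

Our main results concern the first row. For these formulae we also find exactly how fast the steps may grow on smooth objectives, and we prove an $O(\epsilon^{-3})$ iteration bound for bounded steps. The second row follows from an argument of Dai and Yuan [5, 6].

The paper is organized as follows. Section 2 fixes the notation. In Sect. 3, we study the Householder step and state the algorithm. Section 4 contains the convergence analysis, and Sect. 5 gives the counterexamples. Conclusions are drawn in Sect. 6.

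## 2 Some preliminaries

Let $G=(V,E,\mathbf w)$ be a $k$-uniform weighted hypergraph with $k$ even and degrees $d_i>0$. Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of $[d_i^{1/k}]$. The compact Laplacian tensor [3] gives the objective

$$
f(\mathbf y)=\tau\sum_{e\in E}w_e\sum_{i\in e}\Big(\frac{x_i}{d_i^{1/k}}-\frac1k\sum_{j\in e}\frac{x_j}{d_j^{1/k}}\Big)^k,\qquad \mathbf x=\frac{Q\mathbf y}{\|\mathbf y\|},\tag{1}
$$

where $\tau=k^k/((k-1)^k+k-1)$. Its stationary points on the unit sphere are the Z-eigenvectors of that tensor.

More generally, let $f$ be a $C^2$ function on the unit sphere $\mathbb S$ of a Euclidean space, extended by $f(t\mathbf y)=f(\mathbf y)$ for $t>0$. Its gradient satisfies $\mathbf y^T\mathbf g(\mathbf y)=0$, and $\|\mathbf g(\mathbf y)-\mathbf g(\mathbf z)\|\le L\|\mathbf y-\mathbf z\|$ on $\mathbb S$ for some $L>0$. Write $f_c=f(\mathbf y_c)$ and $\mathbf g_c=\mathbf g(\mathbf y_c)$. The iteration of [19] starts with $\mathbf p_1=-\mathbf g_1$ and sets

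$$
\mathbf v=\mathbf y_c+\alpha_c\mathbf p_c,\qquad
\mathbf y_{c+1}=\frac{2\mathbf v^T\mathbf y_c}{\|\mathbf v\|^2}\mathbf v-\mathbf y_c,\qquad
\mathbf p_{c+1}=-\mathbf g_{c+1}+\beta_c\mathbf p_c.\tag{2}
$$

We use the abbreviations

$$
N_c=\|\mathbf p_c\|,\quad \mathbf u_c=\frac{\mathbf p_c}{N_c},\quad D_c=-\mathbf g_c^T\mathbf p_c,\quad \kappa_c=\frac{D_c}{N_c},\quad s_c=\frac{\mathbf g_{c+1}^T\mathbf p_c}{D_c},
$$

$$
a_c=\alpha_cN_c,\quad A_c=\max\{1,a_c\},\quad \ell_c=\|\mathbf y_{c+1}-\mathbf y_c\|,\quad \Delta_c=\mathbf g_{c+1}-\mathbf g_c.
$$

Throughout, $\beta_c\ge0$ and $D_c>0$. For $0<\rho<2$ and $\rho/2<\sigma<1$, the Wolfe conditions of [19] read

$$
f_c-f_{c+1}\ge\rho a_c\kappa_c,\qquad s_c\ge-\sigma.\tag{3}
$$

The second condition implies

$$
(1-\sigma)\kappa_c\le\|\Delta_c\|\le L\ell_c.\tag{4}
$$

Six of the modified formulae have the form

$$
\beta_c=\max\Big\{0,\ \frac{\mathbf g_{c+1}^T\mathbf z}{m}-b\,\frac{\|\mathbf z\|^2\,\mathbf g_{c+1}^T\mathbf p_c}{m^2}\Big\},\qquad b>\frac14,\tag{5}
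$$

with the following choices.

| | $m=\Vert\mathbf g_c\Vert^2$ | $m=D_c$ | $m=(1+s_c)D_c$ |
|---|---|---|---|
| $\mathbf z=\mathbf g_{c+1}$ | MFR | MCD | MDY |
| $\mathbf z=\Delta_c$ | MPRP | MLS | HZ |

The seventh, MDYHS, is the smaller of MDY and HZ. Put $\eta=1-1/(4b)$ and $r=\mathbf g_{c+1}^T\mathbf p_c/m$. When (5) is positive,

$$
D_{c+1}=\eta\|\mathbf g_{c+1}\|^2+b\,\|r\mathbf z-\mathbf g_{c+1}/(2b)\|^2.\tag{6}
$$

Hence all seven formulae satisfy the sufficient descent condition $D_c\ge\eta\|\mathbf g_c\|^2$ [8, 19].

Finally, let $R_c=\beta_cD_c/D_{c+1}$. The triangle inequality applied to $\mathbf p_{c+1}+\mathbf g_{c+1}=\beta_c\mathbf p_c$ gives

$$
\|\mathbf u_{c+1}-\mathbf u_c\|\le\frac{2\|\mathbf g_{c+1}\|}{N_{c+1}},\qquad
\frac1{\kappa_{c+1}}\ge\frac{R_c}{\kappa_c}-\frac{\|\mathbf g_{c+1}\|}{D_{c+1}}.\tag{7}
$$

Squaring the same identity, as in [5], gives

$$
N_{c+1}^2-\beta_c^2N_c^2=2D_{c+1}-\|\mathbf g_{c+1}\|^2\le\frac{D_{c+1}^2}{\|\mathbf g_{c+1}\|^2}.\tag{8}
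$$

## 3 Householder algorithm without an angle test

In this section, we derive an upper bound for a sum of step lengths and a lower bound for their product. Let

$$
\varphi_c=\angle(\mathbf y_c,\mathbf u_c),\qquad \varphi_c'=\angle(\mathbf y_{c+1},\mathbf u_c).
$$

For a method with tangent directions, $\varphi_c$ would always equal $\pi/2$.

**Lemma 1** *The iteration (2) satisfies $0<\varphi_c\le\pi/2$ and*

$$
\ell_c\le2\min\{1,a_c\}\sin\varphi_c,\qquad
\varphi_c-\varphi_c'\ge\frac{\ell_c}{A_c},\qquad
\tan\frac{\varphi_c'}2=\frac{|1-a_c|}{1+a_c}\tan\frac{\varphi_c}2.\tag{9}
$$

*Proof* We have $\varphi_1=\pi/2$. Assume $0<\varphi_c\le\pi/2$ and put $\psi=\angle(\mathbf y_c,\mathbf v)\in(0,\varphi_c)$. Since $\mathbf v=\mathbf y_c+a_c\mathbf u_c$,

$$
\|\mathbf v\|\ge A_c,\qquad \sin\psi=\frac{a_c\sin\varphi_c}{\|\mathbf v\|},\qquad \sin(\varphi_c-\psi)=\frac{\sin\varphi_c}{\|\mathbf v\|}.
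$$

The step rotates $\mathbf y_c$ towards $\mathbf u_c$ through the angle $2\psi$, and it passes $\mathbf u_c$ exactly when $a_c>1$. Thus $\ell_c=2\sin\psi$ and $\varphi_c'=|\varphi_c-2\psi|$. The first inequality follows. The second follows from $\varphi_c-\varphi_c'=2\min\{\psi,\varphi_c-\psi\}$, and the identity is the law of tangents.

Since $\mathbf y_{c+1}^T\mathbf g_{c+1}=0$, we also have

$$
\cos\varphi_{c+1}=t_c\cos\varphi_c',\qquad t_c=\beta_cN_c/N_{c+1}\ge0.\tag{10}
$$

So $\varphi_{c+1}\le\pi/2$, and $D_{c+1}>0$ excludes $\varphi_{c+1}=0$. □

The next lemma is the main estimate. It holds for any nonnegative parameters that give descent directions.

**Lemma 2** *Suppose that (3) holds, and let $C_1=4L/(\rho(1-\sigma))$. Then*

$$
\varphi_c-\varphi_{c-1}'\le C_1\frac{f_c-f_{c+1}}{\|\mathbf g_c\|^2}\qquad(c\ge2),\tag{11}
$$

*and consequently*

$$
\sum_{c=1}^K\frac{\ell_c}{A_c}\le\frac\pi2+C_1\sum_{c=2}^K\frac{f_c-f_{c+1}}{\|\mathbf g_c\|^2}.\tag{12}
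$$

*Proof* We may assume $\varphi_c>\varphi_{c-1}'$, so that $t_{c-1}<1$. By the concavity of the sine, (10) and (8),

$$
\tfrac12(\varphi_c-\varphi_{c-1}')\sin\varphi_c\le\cos\varphi_{c-1}'-\cos\varphi_c\le1-t_{c-1}^2\le\frac{\kappa_c^2}{\|\mathbf g_c\|^2}.
$$

From (4) and (9), $(1-\sigma)\kappa_c\le2La_c\sin\varphi_c$. Together with (3), this yields

$$
\frac{\kappa_c^2}{\sin\varphi_c}\le\frac{C_1}2(f_c-f_{c+1}),\tag{13}
$$

which holds at every step. This proves (11). By (9), the left side of (12) is at most

$$
\sum_{c=1}^K(\varphi_c-\varphi_c')=\varphi_1-\varphi_K'+\sum_{c=2}^K(\varphi_c-\varphi_{c-1}'),
$$

and (12) follows. □

To bound the steps from below, we use a quantitative variant of Property (∗) of Gilbert and Nocedal [7].

**Definition 1** The parameters $\beta_c\ge0$ are *self-restarting* if there are constants $\eta,B>0$ and numbers $\tilde D_c$ such that, for all $c$,

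$$
\eta\|\mathbf g_c\|^2\le\tilde D_c\le D_c,\qquad
\beta_c\tilde D_c\|\mathbf g_{c+1}\|\le B\|\Delta_c\|\tilde D_{c+1}.\tag{14}
$$

**Proposition 1** *Under (3), the parameters HZ, MLS and MDYHS are self-restarting, with constants depending only on $b$ and $\sigma$. The nonnegative parts of the classical PRP, HS and LS parameters are self-restarting whenever the sufficient descent condition holds.*

*Proof* For the modified formulae take $\tilde D_c=D_c$ and write $\mathbf g=\mathbf g_{c+1}$. There is nothing to prove if $\beta_c=0$. For HZ and MLS with $\beta_c>0$,

$$
\beta_cD_c=\frac{D_c}m\,\Delta_c^T(\mathbf g-br\Delta_c),\qquad \frac{D_c}m\le\frac1{1-\sigma}.
$$

By (6), $\|\mathbf g-br\Delta_c\|\le\|\mathbf g\|/2+\sqrt{bD_{c+1}}$ and $\|\mathbf g\|^2\le D_{c+1}/\eta$. Hence (14) holds with $B=(1/(2\eta)+\sqrt{b/\eta})/(1-\sigma)$. The ratio $R_c=\beta_cD_c/(\|\mathbf g\|^2-s_c\beta_cD_c)$ increases with $\beta_c$ on $[0,\beta_c^{HZ}]$, so the same $B$ serves for MDYHS.

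The classical parameters equal $\mathbf g^T\Delta_c/m$. For PRP, take $\tilde D_c=\eta\|\mathbf g_c\|^2$ and $B=1$. For HS and LS, take $\tilde D_c=D_c$ and $B=1/(\eta(1-\sigma))$. □

**Lemma 3** *Suppose that (3) and (14) hold. Put $\xi_c=\tilde D_c/N_c\le\kappa_c$ and $C_2=L\big(B+\frac1{\eta(1-\sigma)}\big)$. Then*

$$
\|\mathbf g_{c+1}\|\,\xi_c\le C_2\ell_c\,\xi_{c+1},\qquad
\prod_{c=1}^K\|\mathbf g_c\|\le C_2^K\prod_{c=1}^K\ell_c.\tag{15}
$$

*Proof* Multiplying $N_{c+1}\le\|\mathbf g_{c+1}\|+\beta_cN_c$ by $\|\mathbf g_{c+1}\|/\tilde D_{c+1}$, we obtain

$$
\frac{\|\mathbf g_{c+1}\|}{\xi_{c+1}}\le\frac1\eta+\frac{BL\ell_c}{\xi_c}.
$$

By (4), $\xi_c\le L\ell_c/(1-\sigma)$, which gives the first inequality. Multiply it over $c<K$, and use $\xi_1\ge\eta\|\mathbf g_1\|$ and $\xi_K\le\eta C_2\ell_K$, to get the second. □

We next check that the Wolfe conditions never force a long step. Let $\mathbf y(a)$ be the new iterate when $a_c=a$. Let $F$ be the restriction of $f$ to the great circle, parametrized by the angle from $\mathbf y_c$ towards $\mathbf u_c$. Direct calculation gives $d\psi/da=\sin\varphi_c/\|\mathbf v\|^2$ and $\sin(\varphi_c-2\psi)=(1-a^2)\sin\varphi_c/\|\mathbf v\|^2$. Therefore

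$$
h(a):=\mathbf g(\mathbf y(a))^T\mathbf u_c=F'(2\psi)\sin(\varphi_c-2\psi)=\frac{1-a^2}2\,\frac{d}{da}f(\mathbf y(a)).\tag{16}
$$

**Lemma 4** *There is always a step $a_c\in(0,1]$ satisfying (3).*

*Proof* Since $\mathbf y(1)=\mathbf u_c$, we have $h(1)=0$. So $a_c=1$ is acceptable if it satisfies the first condition in (3). Otherwise we argue as in [19, Lemma 3]. The initial slope of $f(\mathbf y(a))$ is $-2\kappa_c$, so that condition first becomes an equality at some $\bar a\in(0,1)$. At some $a\in(0,\bar a)$ the slope equals $-\rho\kappa_c$, and there (16) gives $h(a)\ge-\rho\kappa_c/2\ge-\sigma\kappa_c$. □

**Algorithm 1** Householder CG algorithm without an angle test.

- **Step 0.** Choose $\rho$, $\sigma$, bounds $\Lambda_c\in[1,\infty]$ and $\mathbf y_1\in\mathbb S$. Set $\mathbf p_1=-\mathbf g_1$ and $c=1$. Stop if $\mathbf g_1=\mathbf 0$.
- **Step 1.** Choose any $\alpha_c>0$ satisfying (3) and $\alpha_c\|\mathbf p_c\|\le\Lambda_c$.
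- **Step 2.** Compute $\mathbf y_{c+1}$ by (2). Stop if $\mathbf g_{c+1}=\mathbf 0$.
- **Step 3.** Compute $\beta_c$ and $\mathbf p_{c+1}$, increase $c$ by one, and go to Step 1.

**Remark 1** We call a run *convergent* if it stops or if $\liminf\|\mathbf g_c\|=0$. A convergent run meets the stopping rule $\|\mathbf g_c\|<\epsilon$ of [19] for every $\epsilon>0$. By compactness, its values $f_c$ decrease to a stationary value, which for (1) is a Z-eigenvalue.

## 4 Convergence analysis

We combine Lemmas 2 and 3 through Carleman's inequality [9], which states that $\sum_{j\le K}(x_1\cdots x_j)^{1/j}\le\mathrm e\sum_{j\le K}x_j$ for nonnegative $x_j$.

**Theorem 1** *Suppose that $f\in C^2(\mathbb S)$ and that Algorithm 1 takes $K$ steps with self-restarting parameters. If $\|\mathbf g_c\|\ge\epsilon$ for $c\le K$, then*

$$
\sum_{j=1}^K(A_1\cdots A_j)^{-1/j}\le\frac{\mathrm eC_2}\epsilon\Big(\frac\pi2+\frac{C_1(f_1-\min f)}{\epsilon^2}\Big).\tag{17}
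$$

*In particular, if $\Lambda_c\equiv\Lambda<\infty$, a gradient of norm below $\epsilon\le1$ is found in $O(\Lambda\epsilon^{-3})$ iterations. If $\Lambda_c$ is nondecreasing and $\sum1/\Lambda_c=\infty$, the run is convergent.*

*Proof* By (15), for each $j\le K$,

$$
\epsilon\,(A_1\cdots A_j)^{-1/j}\le C_2\Big(\prod_{c\le j}\frac{\ell_c}{A_c}\Big)^{1/j}.
$$

Sum over $j$, then apply Carleman's inequality and (12). For nondecreasing bounds, the left side of (17) is at least $\sum_{j\le K}1/\Lambda_j$. □

**Corollary 1** *For the objective (1), Algorithm 1 with HZ, MLS or MDYHS and $\Lambda_c\equiv1$ reaches $\|\mathbf g_c\|<\epsilon\le1$ within $C\epsilon^{-3}$ iterations, where $C$ depends only on $k$, $b$, $\rho$ and $\sigma$.*

*Proof* Subtracting the mean from a vector at most doubles its $k$-norm. Hence $0\le f\le2^k\tau\sum_ix_i^k\le2^k\tau$. On each great circle, $f$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality, its first two derivatives are bounded by $k2^k\tau$ and $k^22^k\tau$. Thus $L$ can be chosen to depend only on $k$, and Theorem 1 applies. □

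As $a_c\to\infty$, the step approaches the reflection of $\mathbf y_c$ in the axis $\mathbf u_c$. Such a step can be long while using almost none of the angle $\varphi_c$. We now show that an analytic objective cannot sustain these reflections. Łojasiewicz's inequality is a standard tool for analytic objectives [1]. We need only its elementary one-variable form, on a single limiting great circle.

**Theorem 2** *Suppose that $f$ is real analytic on $\mathbb S$. Then every run of Algorithm 1 with self-restarting parameters is convergent, even if $\Lambda_c\equiv\infty$.*

*Proof* Assume that $\|\mathbf g_c\|\ge\gamma>0$ for all $c$. Let $f_*=\lim f_c$, so that $f_c>f_*$.

We first locate the long steps. Call an index $c$ *long* if $\ell_c>\gamma/(2C_2)$. For any other index, (15) gives $\xi_{c+1}\ge2\xi_c$. Since $\xi_c\le\|\mathbf g_c\|$ is bounded, there are infinitely many long indices. By (12), $\sum\ell_c/A_c<\infty$, so $a_c\to\infty$ along them.

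By (9) and (11), the nonnegative sequence $\varphi_1,\varphi_1',\varphi_2,\varphi_2',\dots$ has summable upward increments. It therefore has a limit $\varphi\le\pi/2$. At long indices $2\sin\varphi_c\ge\ell_c>\gamma/(2C_2)$, so $\varphi>0$.

Put $T_c=\sum_{j\ge c}\xi_j$. A block of consecutive indices that are not long contributes at most as much as the long index following it. Hence, by (3),

$$
T_c\le2\sum_{\text{long }j\ge c}\kappa_j\le\frac{2(f_c-f_*)}{\rho\,\inf_{\text{long }j\ge c}a_j}.
$$

Also $\kappa_c\le(f_c-f_*)/(\rho a_c)$. We conclude that

$$
\kappa_c+T_c=o(f_c-f_*)\quad\text{along the long indices}.\tag{18}
$$

Next we show that the great circles converge. From (7) and (14), $\|\mathbf u_{c+1}-\mathbf u_c\|\le2\xi_{c+1}/(\eta\gamma)$. So $\mathbf u_c=\mathbf u+O(T_c)$ for some unit vector $\mathbf u$.

Let $P_c$ be the orthogonal projector onto $\operatorname{span}(\mathbf y_c,\mathbf u_c)$. For large $c$, the ranges of $P_c$ and $P_{c+1}$ are spanned by $(\mathbf y_{c+1},\mathbf u_c)$ and $(\mathbf y_{c+1},\mathbf u_{c+1})$. Both pairs make angles in $[\varphi/2,\pi/2]$. Therefore $\|P_{c+1}-P_c\|=O(\xi_{c+1})$, and $P_c=P+O(T_c)$ for a projector $P$ of rank two. Its great circle $\Gamma$ contains $\mathbf u$, and there are points $\mathbf z_c\in\Gamma$ with $\mathbf z_c=\mathbf y_c+O(T_c)$.

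Let $F=f|_\Gamma$, and let $F'$ be its derivative in arc length. Then

$$
|F'(\mathbf z_c)|\sin\angle(\mathbf z_c,\mathbf u)=|\mathbf g(\mathbf z_c)^T\mathbf u|\le\kappa_c+O(T_c),
$$

and the angle on the left tends to $\varphi>0$.

Finally, $F$ is analytic and $F(\mathbf z_c)\to f_*$. Either $F\equiv f_*$, or $F-f_*$ has finitely many zeros, each of finite order, and $\mathbf z_c$ approaches this zero set. In both cases $|F(\mathbf z_c)-f_*|\le|F'(\mathbf z_c)|$ for large $c$. It follows that

$$
f_c-f_*\le|F(\mathbf z_c)-f_*|+O(T_c)=O(\kappa_c+T_c),
$$

which contradicts (18). □

Theorem 2 covers the Z-eigenvalue problem of every real symmetric tensor. One further formula converges for a different and classical reason, due to Dai and Yuan [5, 6].

**Proposition 2** *For $f\in C^2(\mathbb S)$, every run with MCD and $b=1$ is convergent.*

*Proof* We have $R_c=(1-s_c)/(1-s_c+s_c^2)\le1$ if $s_c<1$, and $R_c=0$ otherwise. Dividing (8) by $D_{c+1}^2$ gives $\kappa_{c+1}^{-2}\le\kappa_c^{-2}+\|\mathbf g_{c+1}\|^{-2}$. If $\|\mathbf g_c\|\ge\gamma$ for all $c$, then $\kappa_c^2\ge\gamma^2/c$. But (13) implies $\sum\kappa_c^2<\infty$. □

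## 5 Counterexamples for smooth functions and hypergraphs

In this section, we show the limits of the preceding results. All steps constructed below satisfy the strong Wolfe condition $|s_c|\le\sigma$.

### 5.1 The exact bound on the steps

Following Powell [12], we prescribe the iterates first and construct the objective afterwards. In Euclidean cycling examples, negative parameters reverse the motion. Here every $\beta_c$ is positive, and the motion reverses because each step passes $\mathbf u_c$.

**Theorem 3** *Consider HZ, MLS or MDYHS with nondecreasing bounds $\Lambda_c\ge2$. All runs on all $C^\infty$ objectives are convergent if and only if $\sum1/\Lambda_c=\infty$. If the sum is finite, there are a $C^\infty$ function on the unit sphere of $\mathbb R^3$ and a run with $\|\mathbf g_c\|\ge1$ for all $c\ge2$.*

*Proof* Sufficiency is contained in Theorem 1. Suppose that the sum is finite, and fix $0<\delta<\min\{\sigma,1/2\}$. For small $\varepsilon>0$, set

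$$
\mathbf y_1=\mathbf e_1,\qquad\mathbf g_1=-\varepsilon\mathbf e_2,\qquad a_1=\tan\frac\pi8,\qquad a_c=\min\{\Lambda_c,c^2\}\quad(c\ge2).
$$

Generate the sequences by (2), with

$$
\mathbf g_{c+1}=\mathbf m_c+\mathbf h_c,\qquad \mathbf m_c=\frac{\mathbf y_{c+1}\times\mathbf u_c}{\sin\varphi_c'}.
$$

Here $\mathbf h_c\in\operatorname{span}(\mathbf y_{c+1},\mathbf u_c)$ is determined by $\mathbf h_c\perp\mathbf y_{c+1}$ and $\mathbf h_c^T\mathbf u_c=-\delta\kappa_c$. Thus $\mathbf g_{c+1}$ is tangent, $\|\mathbf g_{c+1}\|\ge1$, $s_c=-\delta$ and $\varphi_1'=\pi/4$. Define $\varphi_*>0$ by

$$
\tan\frac{\varphi_*}2=\frac12\tan\frac\pi8\prod_{c\ge2}\frac{a_c-1}{a_c+1}.
$$

We claim that, for small $\varepsilon$, all angles $\varphi_c,\varphi_c'$ exceed $\varphi_*$ and $\kappa_c=O(\varepsilon q^c)$ for some $q<1$. We argue by induction. While the angles exceed $\varphi_*$, the constants below are independent of $c$ and $\varepsilon$.

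As $\varepsilon\to0$, $\beta_1D_1$ tends to a positive limit. Since $\kappa_1=\varepsilon$, (7) gives $\kappa_2=O(\varepsilon)$. For $c\ge2$, (7) and sufficient descent give $\mathbf u_c-\mathbf u_{c-1}=O(\kappa_c)$. Because $a_c>1$, the vector $\mathbf y_{c+1}\times\mathbf u_c$ is a negative multiple of $\mathbf y_c\times\mathbf u_c$. Hence

$$
\mathbf m_c=-\mathbf m_{c-1}+O(\kappa_c),\qquad\mathbf h_c=O(\kappa_c).\tag{19}
$$

Substitution in (5) yields $\beta_cD_c=J+O(\kappa_{c-1}+\kappa_c)$, where $J$ equals

$$
2+4b\delta,\qquad\frac2{1-\delta}+\frac{4b\delta}{(1-\delta)^2},\qquad\frac1{1-\delta}+\frac{b\delta}{(1-\delta)^2}
$$

for MLS, HZ and MDYHS, respectively. In each case $J>1/(1-\delta)$. Since $D_{c+1}=\|\mathbf g_{c+1}\|^2+\delta\beta_cD_c$, the ratio $R_c$ is within $O(\varepsilon)$ of $J/(1+\delta J)>1$.

Fix $q$ between $(1+\delta J)/J$ and $1$. For small $\varepsilon$, (7) gives $\kappa_{c+1}\le q\kappa_c$ and $|\varphi_{c+1}-\varphi_c'|=O(\varepsilon q^c)$. These errors change $\log\tan(\varphi_c/2)$ by $O(\varepsilon)$ in total. The identity in (9) therefore keeps the angles above $\varphi_*$, and the claim follows.

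Now $\mathbf u_c=\mathbf u+O(\varepsilon q^c)$ and, by (19), $\mathbf m_c=(-1)^c\mathbf m+O(q^c)$ for orthogonal unit vectors $\mathbf u,\mathbf m$. The angles have a limit $\varphi\ge\varphi_*$. So the odd and even iterates tend to the distinct points $\mathbf y^+$ and $\mathbf y^-$, where

$$
\mathbf y^\pm=\cos\varphi\,\mathbf u\pm\sin\varphi\,(\mathbf u\times\mathbf m).
$$

For $c\ge2$ we have $\ell_c=2a_c\sin\varphi_c/\|\mathbf v\|\ge\sin\varphi_*$. By (9),

$$
\angle(\mathbf y_c,\mathbf u)-\angle(\mathbf y_{c+1},\mathbf u)\ge c^{-2}\sin\varphi_*-O(\varepsilon q^c)\ge\tfrac12c^{-2}\sin\varphi_*.
$$

This also holds for $c=1$. Thus the balls with centres $\mathbf y_c$ and radii $r_c=r_0c^{-2}$ are disjoint for a small $r_0>0$.

It remains to interpolate. Choose a smooth $f_0$ equal to $\pm\mathbf m^T\mathbf y$ on $\mathbb S$ near $\mathbf y^\pm$. Prescribe the values $f_c=\rho\sum_{j\ge c}a_j\kappa_j$, which satisfy (3). Since $\mathbf m_c^T\mathbf y_{c+1}=0$, the errors

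$$
\mu_c=f_c-f_0(\mathbf y_c),\qquad\mathbf d_c=\mathbf g_c-\nabla f_0(\mathbf y_c)
$$

are $O(c^2q^c)$, where $\nabla f_0$ is the gradient on the sphere. Let $\chi$ be smooth, supported in the unit ball and equal to one near the origin. Put

$$
f(\mathbf y)=f_0(\mathbf y)+\sum_{c\ge1}\chi\Big(\frac{\mathbf y-\mathbf y_c}{r_c}\Big)\big(\mu_c+\mathbf d_c^T(\mathbf y-\mathbf y_c)\big).
$$

The derivatives of order $j$ of the $c$th term are $O(c^{2j+2}q^c)$, so $f\in C^\infty(\mathbb S)$. It has the prescribed values and gradients at all $\mathbf y_c$. □

**Remark 2** For HZ and MLS the construction also works with $\delta=0$, where $J=2$. Both formulae then coincide with the nonnegative PRP parameter, and $D_c=\|\mathbf g_c\|^2$. So the Gilbert–Nocedal theorem itself fails for the Householder iteration on $C^\infty$ objectives, although it holds on analytic ones by Theorem 2.

### 5.2 The remaining formulae

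**Example 1** Let $G$ be the complete 4-uniform hypergraph on 14 vertices with unit weights. We identify $\mathbf y$ with $\mathbf x=Q\mathbf y$, so that $\sum x_i=0$. In terms of monomial symmetric functions, one edge contributes a positive multiple of

$$
84m_4-112m_{31}+120m_{22}+48m_{211}-288m_{1111}.
$$

Taken over all vertices, these five functions equal $1,-1,-\frac12,1,-\frac14$ times $\sum x_i^4$, up to constants on $\mathbb S$. Since $84\binom{13}3+52\binom{12}2+48\cdot11+72>0$, the objective (1) is a constant plus a positive multiple of $\sum x_i^4$.

With exponents denoting repeated entries, let

$$
\mathbf W=(10,10,12,(-4)^{[5]},(-2)^{[6]}),\qquad\mathbf Z=(1,1,-1,1^{[5]},(-1)^{[6]}).
$$

These vectors are orthogonal. Let $\Gamma$ be the great circle in their span, and let $\mathbf z_0,\mathbf z_1,\mathbf z_2$ be the normalizations of $\mathbf W+\mathbf Z$, $\mathbf W$ and $-\mathbf Z$. For $\mathbf x=\mathbf W+t\mathbf Z$,

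$$
\frac{14\sum x_i^4}{\|\mathbf x\|^4}=1+\frac{128}{32+t^2}-\frac{2112}{(32+t^2)^2}.
$$

Hence $\mathbf z_1$ and $\mathbf z_2$ are nondegenerate local minimizers of $f|_\Gamma$. The values of this expression at $\mathbf z_0,\mathbf z_1,\mathbf z_2$ are $97/33>47/16>1$.

At a stationary point on $\mathbb S$, all entries solve one cubic equation. So $\mathbf z_1$, which has four distinct entries, is not stationary. The two-valued vectors $\mathbf z_0$ and $\mathbf z_2$ are stationary. Their Hessian eigenvalues are positive multiples of $3x_i^2-\sum_jx_j^4$. These numbers are $266/462$ and $-70/462$ at $\mathbf z_0$, and $1/7$ at $\mathbf z_2$, so both points are nondegenerate.

On $\Gamma$, the three points lie at angles $0$, $\theta$ and $\theta+\pi/2$, where $\sin\theta=1/\sqrt{33}$. Let $\mathbf u_*$ be the point at angle $\pi/2$.

**Lemma 5** *In Example 1, let $(\bar{\mathbf z},\mathbf z)$ be one of $(\mathbf z_0,\mathbf z_1)$, $(\mathbf z_1,\mathbf z_2)$, $(\mathbf z_1,\mathbf z_1)$, $(\mathbf z_2,\mathbf z_2)$, and let $-1<s<1-\rho$. If $\omega=\|\mathbf y_c-\bar{\mathbf z}\|+\|\mathbf u_c-\mathbf u_*\|$ is small enough, some step satisfies the first condition in (3), $s_c=s$ and $\mathbf y_{c+1}=\mathbf z+O(\omega)$. If $\bar{\mathbf z}=\mathbf z$, then also $\ell_c=O(\kappa_c)$.*

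*Proof* At $\omega=0$, the Householder curve reaches $\mathbf z$ at some $a_*\ge0$, because $\theta<\pi/4$. Since $\mathbf z\ne\mathbf u_*$, (16) gives $h(0)=h(a_*)=0$ and $h'(a_*)\ne0$. By the implicit function theorem, the equation $h(a)=-sh(0)$, that is $s_c=s$, has a solution $a=a_*+O(\omega)$.

If $\bar{\mathbf z}\ne\mathbf z$, the decrease of $f$ has a positive limit as $\omega\to0$, while $a\kappa_c\to0$. If $\bar{\mathbf z}=\mathbf z$, then $a_*=0$, $h'(0)>0$ and $a=(1+s+o(1))\kappa_c/h'(0)$. Integrating (16) shows that $f$ decreases by $(1-s+o(1))a\kappa_c$. □

We use this lemma to produce ever shorter steps along an almost frozen direction. Such jamming was described by Powell [13] for FR, and Dai and Yuan [4] showed that the classical conjugate descent method can fail under strong Wolfe steps.

**Theorem 4** *Let $b>1/4$, $0<\rho<1$, $\rho/2<\sigma<1$ and $\Lambda_c\equiv\infty$. For HZ, MLS, MDYHS, and MCD with $b=1$, every run on every objective (1) is convergent. For MFR, MDY, MPRP, and MCD with $b\ne1$, Example 1 has a run whose iterates tend to a point that is not a Z-eigenvector.*

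*Proof* The first assertion follows from Theorem 2 and Propositions 1 and 2. For the second, let $H$ be the Hessian of $f$ on the tangent space at $\mathbf z_0$. For a unit tangent vector $\mathbf u$, start at the normalization of $\mathbf z_0-\varepsilon H^{-1}\mathbf u$. Then $\mathbf g_1=-\varepsilon\mathbf u+O(\varepsilon^2)$. Below, $|s|$ and $\delta>0$ are small and fixed, $\varepsilon\to0$, and $\asymp$ denotes equality up to positive factors bounded independently of $c$ and $\varepsilon$.

For MCD, MDY and MFR, take $\mathbf u=\mathbf u_*$. Apply Lemma 5 once with $(\mathbf z_0,\mathbf z_1)$ and afterwards with $(\mathbf z_1,\mathbf z_1)$, using the following values of $s_c$.

- For MCD, take $s_c=s$ with the sign of $1-b$. Then $R_c=(1-bs)/(1-s+bs^2)>1$.
- For MDY, take $s_c=-\delta/(1+\delta)$. Then $R_c=1+b\delta/(1+\delta+b\delta^2)$.
- For MFR, take $s_1=-\delta$ and $s_c=-\delta/(1+\delta+b\delta^2)$ for $c\ge2$. Then $D_c=(1+\delta+b\delta^2)\|\mathbf g_c\|^2$ and $R_c=1+b\delta$ for $c\ge2$.

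In each case $R_1$ is a positive constant, and $\|\mathbf g\|$ is bounded away from zero near $\mathbf z_1$. So (7) gives $\kappa_2=O(\varepsilon)$ and, for $c\ge2$, $\kappa_{c+1}\le q\kappa_c$ with a fixed $q<1$. Both $\ell_c$ and $\|\mathbf u_{c+1}-\mathbf u_c\|$ are then $O(\kappa_c)$. By induction, $(\mathbf y_c,\mathbf u_c)$ stays within $O(\varepsilon)$ of $(\mathbf z_1,\mathbf u_*)$, so Lemma 5 remains applicable. The iterates converge to a nonstationary point.

For MPRP, take $s_c=-\delta$ with $\delta\le\min\{\sigma,1/4\}$. As long as the first expression is positive,

$$
\beta_c=\frac{\mathbf g_{c+1}^T\Delta_c}{\|\mathbf g_c\|^2}+\frac{b\delta\|\Delta_c\|^2D_c}{\|\mathbf g_c\|^4},\qquad D_{c+1}=\|\mathbf g_{c+1}\|^2+\delta\beta_cD_c.\tag{20}
$$

Put $\vartheta=\varepsilon^{3/4}$ and $\mathbf u=\cos\vartheta\,\mathbf u_*+\sin\vartheta\,\mathbf n$, where $\mathbf n\in\mathbb S$ is orthogonal to $\Gamma$. Apply Lemma 5 with $(\mathbf z_0,\mathbf z_1)$, then with $(\mathbf z_1,\mathbf z_2)$, and afterwards with $(\mathbf z_2,\mathbf z_2)$. The first two steps give $\|\mathbf g_2\|\asymp1$ and $\mathbf y_3=\mathbf z_2+O(\vartheta)$. From (20),

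$$
\beta_1\asymp\varepsilon^{-2},\qquad\beta_2\asymp D_2\asymp D_3\asymp1,\qquad N_2\asymp N_3\asymp\varepsilon^{-1}.
$$

By (7), $\mathbf u_2=\mathbf u+O(\varepsilon)$. Each new iterate is a combination of $\mathbf y_c$ and $\mathbf u_c$ with bounded coefficients. So $\mathbf y_3$ lies within $O(\varepsilon)$ of $\operatorname{span}(\mathbf z_0,\mathbf u)$, whose distance from $\mathbf z_2$ is $\cos\theta\sin\vartheta$. Since $\mathbf z_2$ is nondegenerate, $\|\mathbf g_3\|\asymp\vartheta$.

Let $X_c=\kappa_c^2D_c/\vartheta^4$, so that $X_3\asymp\varepsilon^{-1}$. We show by induction that

$$
X_c\ge X_3,\qquad D_c\ge D_3,\qquad\kappa_c\le2^{3-c}\kappa_3\qquad(c\ge3).
$$

If these hold up to $c$, then $\mathbf u_c-\mathbf u_3$ and $\mathbf y_{c+1}-\mathbf y_3$ are $O(\varepsilon)$. Hence $\|\mathbf g_c\|\asymp\|\mathbf g_{c+1}\|\asymp\vartheta$. Because $\|\Delta_c\|\ge(1-\delta)\kappa_c$, the second term of $\beta_c$ in (20) exceeds the modulus of the first by a factor of order at least $X_c$. So $\beta_c$ is at least a constant times $X_c$. Moreover,

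$$
\kappa_{c+1}\ge\frac{\|\mathbf g_{c+1}\|^2+\delta\beta_cD_c}{\|\mathbf g_{c+1}\|+\beta_cN_c}\ge\min\{\|\mathbf g_{c+1}\|,\delta\kappa_c\}=\delta\kappa_c.
$$

For small $\varepsilon$, it follows that $X_{c+1}\ge\delta^3\beta_cX_c\ge X_c$, $D_{c+1}\ge D_c$ and $R_c\ge3$. Then (7) gives $\kappa_{c+1}\le\kappa_c/2$, which closes the induction. The iterates converge to a point whose gradient has norm of order $\vartheta$. □

**Remark 3** Zhang et al. [19] use $b=1$ in their first experiment and $b=1/2$ in their second. MCD is competitive in the first and is by far the slowest modified formula in the second. This is consistent with Theorem 4, but we have not examined whether jamming is the cause.

## 6 Conclusion

We studied the Householder CG iteration without its angle test. Leaving the old direction untransported creates an almost monotone angle, which controls the step lengths. For self-restarting parameters, this gives an $O(\epsilon^{-3})$ bound with bounded Wolfe steps, and convergence with arbitrary Wolfe steps on analytic objectives. For HZ, MLS and MDYHS on smooth objectives, the condition $\sum1/\Lambda_c=\infty$ on nondecreasing step bounds $\Lambda_c\ge2$ is exact.

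These results concern stationarity. They do not assert that the smallest Z-eigenvalue is found or that the whole sequence of iterates converges. The counterexamples use admissible strong Wolfe steps, which a particular line search routine may not select. We do not know whether the exponent 3 is optimal for this iteration.

## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
2. Bradbury, W.W., Fletcher, R.: New iterative methods for solution of the eigenproblem. Numer. Math. **9**, 259–267 (1966)
3. Chen, Y., Qi, L., Zhang, X.: The Fiedler vector of a Laplacian tensor for hypergraph partitioning. SIAM J. Sci. Comput. **39**, A2508–A2537 (2017)
4. Dai, Y., Yuan, Y.: Convergence properties of the conjugate descent method. Adv. Math. (China) **25**, 552–562 (1996)
5. Dai, Y., Yuan, Y.: A nonlinear conjugate gradient method with a strong global convergence property. SIAM J. Optim. **10**, 177–182 (1999)
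6. Dai, Y., Yuan, Y.: An efficient hybrid conjugate gradient method for unconstrained optimization. Ann. Oper. Res. **103**, 33–47 (2001)
7. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. **2**, 21–42 (1992)
8. Hager, W.W., Zhang, H.: A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J. Optim. **16**, 170–192 (2005)
9. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press, Cambridge (1952)
10. Li, M., Feng, H., Liu, J.: The global convergence of a descent PRP conjugate gradient method. Comput. Appl. Math. **31**, 59–83 (2012)
11. Narushima, Y., Yabe, H.: A survey of sufficient descent conjugate gradient methods for unconstrained optimization. SUT J. Math. **50**, 167–203 (2014)
12. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: Lecture Notes in Mathematics, vol. 1066, pp. 122–141. Springer, Berlin (1984)
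13. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Math. Program. **12**, 241–254 (1977)
14. Sakai, H., Iiduka, H.: Sufficient descent Riemannian conjugate gradient methods. J. Optim. Theory Appl. **190**, 130–150 (2021)
15. Sakai, H., Sato, H., Iiduka, H.: Global convergence of Hager–Zhang type Riemannian conjugate gradient method. arXiv:2207.01855 (2022)
16. Sato, H.: Riemannian conjugate gradient methods: general framework and specific algorithms with convergence analyses. SIAM J. Optim. **32**, 2690–2717 (2022)
17. Sato, H., Iwai, T.: A new, globally convergent Riemannian conjugate gradient method. Optimization **64**, 1011–1031 (2015)
18. Yu, G., Guan, L., Chen, W.: Spectral conjugate gradient methods with sufficient descent property for large-scale unconstrained optimization. Optim. Methods Softw. **23**, 275–293 (2008)
19. Zhang, X., Chang, J., Ge, Z., Sheng, Z.: A family of gradient methods using Householder transformation with application to hypergraph partitioning. Numer. Algorithms (2023). https://doi.org/10.1007/s11075-023-01593-y
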